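\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\pr}{p^{\rm r}}
\newcommand{\ps}{p^{\rm s}}
\newcommand{\Hr}{H^{\rm r}}
\newcommand{\Dinf}{D_\infty}
\newcommand{\Hrow}{H_{\rm row}}
\newcommand{\Fl}{\mathcal F}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Reference-First Admission:\\Unconditional Probability Floors for Internal Updates\\at Optimal Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deployed network should be able to use any internal update that respects its probability floors. Reference-Tail Trust (RTT) enforces such floors without a second rollout on released calls. Its theorem, however, assumes validated enclosures and does not promise to admit a feasible update. We introduce reference-first admission (RFA), which computes the incumbent exactly, follows the update with a sparse random correction, and projects the result onto the floors. The per-node floor and the call budget hold for every network, proposal and coin outcome, with no enclosure and no fallback rollout. For Lipschitz layers, with probability $1-\beta$, the served prediction is as close to the adapted one as any feasible prediction, up to twice the effect of input errors of relative size $\eta$. On a diffusion with bounded weights, $n$ nodes, depth $T$, step size $\tau$ and degree $\Delta$, the extra work is $O(\tau\log(nT/\beta)/(\Delta\eta^2))$ evaluations per node and depth, outside a terminal window. The factor $1/\Delta$ is lost if the update reads individual node states. We prove a matching oracle lower bound for $\beta\le1/(nT)$, and show that deterministic procedures need almost two full passes. On instances with RTT's own architecture and constants, RTT obtains an exponentially small share of the reachable gain, while RFA obtains nearly all of it in $1+o(1)$ passes.
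\end{abstract}

\section{Introduction}
A probability floor lets an operator change a trusted network while limiting the harm to each prediction. Its value depends on which changes can actually be served. Running the old and the new network side by side settles feasibility exactly, but doubles the work. A cheaper check may reject a useful update only because it cannot bound the update's effect. We ask how much computation is needed to keep the floor on every call and still serve the updates that respect it.

The closest result is the main theorem of \citet[Theorem~1]{rtt}. Their method, Reference-Tail Trust (RTT), executes learned displacements inside a frozen \emph{incumbent} and encloses the incumbent's uncomputed trajectory in a tube. If the enclosures are valid, the served prediction satisfies a per-node floor and a call budget. This is a soundness statement, and a rule that always served the incumbent would satisfy it too. The tube multiplies one-step bounds across depth, so it can be far larger than the true displacement. The authors report median certified-to-exact price ratios of up to $4.6$. They leave the gap between the reachable gain $U_{\rm reach}$ and the certifiable gain $U_{\rm cert}$ without an upper bound.

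Reference-first admission (RFA) exchanges the roles of the two trajectories. It spends its exact pass on the incumbent, so the floors become known numbers. The adapted trajectory then affects only utility, and its approximation needs no certificate. RFA re-evaluates a random subset of node--depth pairs, uses the incumbent's values as control variates, and moves the resulting prediction to a nearest feasible one.

This strengthens the admission theorem in three ways (Theorem~\ref{thm:main}). The enclosure hypothesis disappears, no call needs a fallback rollout, and every feasible update is served up to an error governed by its true sensitivity. The price is a random approximation and a fraction of a second pass. Theorem~\ref{thm:lower} shows that both are necessary and determines that fraction up to a constant. Proposition~\ref{prop:sep} shows that the improvement in gain can be exponential in depth.

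Several lines of work supply context and tools. Enforcing floors by projection after an incumbent pass is already done by the one-pass corrector of \citet{rtt}, which has no guarantee of reproducing an internal update. Bound propagation, differential verification and Lipschitz certificates give deterministic enclosures \citep{crown,reludiff,lipsdp}, with recent versions for residual networks \citep{gu,reslip}. Our estimator is closest to that of \citet{vrgcn}, who sample differences from stored activations during training. Sampling over depth appears in random Euler schemes and stochastic depth \citep{euler,depth}. Error bounds for neighbor sampling and sensitivity sampling are given by \citet{sato} and \citet{baykal}. We use backward error analysis \citep{wilkinson} and resisting oracles \citep{ny}, and our gap between deterministic and randomized procedures parallels the one for finite sums \citep{ws}. Recent work on sequential and non-monotone calibration \citep{coins,cpc,nonmono} bears on RTT's coverage statement, but not on its deterministic certificate.

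Our contribution is a completeness guarantee that coexists with unconditional floors, together with its optimal cost. The results are theoretical, and we report no experiments.

\section{Reference-First Admission: Model and Certified Execution}
This section fixes the contract and the cost model, and then describes the execution and the release rule.

\subsection{Incumbent, policy, and floors}
States have $n$ rows in $\R^d$, with norm $\|H\|=\max_i\|H_i\|_2$. Depth is counted from the first depth open to intervention. The incumbent computes $\Hr_0=H_0$ and $\Hr_{\ell+1}=F_\ell(\Hr_\ell)$ for $0\le\ell<T$, where
\begin{equation}
F_\ell(H)=b_\ell+aH+\varphi_\ell(PH).
\label{eq:net}
\end{equation}
Here $0\le a\le1$, $P$ is row-stochastic, and $\varphi_\ell$ acts row by row through \emph{transports} $\varphi_{\ell,i}:\R^d\to\R^d$. A pair $(\ell,i)$ is a \emph{unit}. We count transport evaluations, so one pass costs $nT$. The main incumbent of \citet{rtt} is
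\begin{equation}
b_\ell=\alpha\,\mathrm{Enc}(X),\qquad a=(1-\alpha)(1-\tau),\qquad
\varphi_{\ell,i}(x)=(1-\alpha)\tau\tanh(xW),
\label{eq:diffusion}
\end{equation}
where $\mathrm{Enc}(X)$ is the encoded input. A residual network has $a=1$ and $P=\mathrm{Id}$.

A \emph{policy} produces the adapted trajectory
\[
\bar H_{\ell+1}=F_\ell(H_\ell),\qquad
v_\ell=V_\ell(Q\bar H_1,\dots,Q\bar H_{\ell+1}),\qquad
H_{\ell+1}=\bar H_{\ell+1}+v_\ell .
\]
The maps $V_\ell$ are arbitrary and may depend on the call. The matrix $Q\in\{0,P,\mathrm{Id}\}$ records what they read. A policy with $Q=\mathrm{Id}$ reads every row, as RTT's solver does, and one with $Q=P$ reads aggregated messages. An \emph{open-loop} policy has $Q=0$ and constant $V_\ell$. The policy's own computation is not counted.

A row-wise affine head $Z$ gives $\pr=\softmax Z(\Hr_T)$ and $p^\pi=\softmax Z(H_T)$ on a set $I$ of output rows, which may be all rows. Let $w$ be a probability vector on $I$, and put $J(p;y)=-\sum_iw_i\log p_{i,y_i}$ and $d^{\rm own}=J(\ps;y)-J(\pr;y)$, where $\ps$ is the served prediction. With $\Dinf(\pr_i\|p_i)=\max_c\log(\pr_{ic}/p_{ic})$, the contract of \citet{rtt} asks that $\ps$ lie in
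\[
\Fl=\Big\{p:\ \Dinf(\pr_i\|p_i)\le\Hrow\ \ \forall i\in I,\quad
\sum_iw_i\Dinf(\pr_i\|p_i)\le H^+\Big\}.
\]
We compare positive predictions in the row-wise Hilbert projective metric
\[
\dist(p,p')=\max_{i\in I}\osc_c\log(p_{ic}/p'_{ic}),
\]
where $\osc$ is the maximum minus the minimum. In each row the log-ratio has a nonnegative maximum and a nonpositive minimum. Hence
\begin{equation}
|\log(p_{ic}/p'_{ic})|\le\dist(p,p'),\qquad
\sup_y|J(p;y)-J(p';y)|\le\dist(p,p').
\label{eq:metric}
\end{equation}
Let $\Gamma$ be the largest distance between two class vectors of the head. Terminal states within distance $r$ give predictions within distance $\Gamma r$.

\subsection{The sampled shadow}
Fix a tolerance $\eta\in(0,1]$, a failure level $\beta\in(0,1)$, a factor $L>0$, and a number $g\ge\sum_{j=0}^{T-1}a^j$, with $0^0=1$. Put $\mu_k=\max_i\max\{P_{ik},Q_{ik}\}$ and
\begin{equation}
q=\frac{144\,L\max\{1,Lg\}}{\eta^2}\log\frac{4nT^2}{\beta},\qquad
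\theta_{\ell,k}=\min\Big\{1,\ q\max\big\{\mu_k,\ a^{T-1-\ell}\mathbf 1_{k\in I}\big\}\Big\}.
\label{eq:rates}
\end{equation}
Thus a unit is sampled according to a bound on the weight with which any later computation reads it. Draw independent coins $B_{\ell,k}\sim\mathrm{Bernoulli}(\theta_{\ell,k})$. Starting from $\hat H_0=H_0$, the \emph{shadow} evolves by
\begin{equation}
\begin{aligned}
\psi_{\ell,k}&=\varphi_{\ell,k}((P\hat H_\ell)_k)-\varphi_{\ell,k}((P\Hr_\ell)_k),\\
\tilde H_{\ell+1,k}&=\Hr_{\ell+1,k}+a(\hat H_{\ell,k}-\Hr_{\ell,k})
 +(B_{\ell,k}/\theta_{\ell,k})\,\psi_{\ell,k},\\
\hat H_{\ell+1}&=\tilde H_{\ell+1}+V_\ell(Q\tilde H_1,\dots,Q\tilde H_{\ell+1}),
\end{aligned}
\label{eq:shadow}
\end{equation}
with $0/0=0$. The shadow's aggregation and transport at a unit are computed only when its coin is one. The remaining updates take $O(nd)$ operations per depth.

\subsection{Release by soft thresholding}
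Let $\hat p=\softmax Z(\hat H_T)$. For $t\ge0$ define
\begin{equation}
u_{ic}=\log\frac{\hat p_{ic}}{\pr_{ic}}-\min_{c'}\log\frac{\hat p_{ic'}}{\pr_{ic'}},
\qquad p^t_{ic}\propto\pr_{ic}\,e^{(u_{ic}-t)_+}.
\label{eq:soft}
\end{equation}
This path starts at $\hat p$ and reaches $\pr$. Every row's damage is nonincreasing along it, so its first feasible point can be found by bisection.

\begin{algorithm}[h]
\caption{RFA for one call.}\label{alg:rfa}
\begin{algorithmic}[1]
\For{$\ell=0,\dots,T-1$}
\State Compute $\Hr_{\ell+1}$ exactly and keep this depth's transport values
\State Draw the coins of depth $\ell$ and advance the shadow by \eqref{eq:shadow}
\EndFor
\State Compute $\pr$ and $\hat p$
\State \Return $\ps=p^{t^\star}$, where $t^\star=\min\{t\ge0:p^t\in\Fl\}$
\end{algorithmic}
\end{algorithm}

\section{Analytical Guarantees and Optimal Cost}
We first state what RFA guarantees, then show that its cost is necessary, and finally compare it with the tube. Table~\ref{tab:compare} summarizes the alternatives. Proofs are in Appendix~\ref{app:proofs}.

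\begin{table}[h]\centering\small
\caption{Procedures that enforce the floors. The first three are studied by \citet{rtt}. The mean of the rates \eqref{eq:rates} is $\bar\theta\le1$.}\label{tab:compare}
\begin{tabular}{llll}\toprule
Procedure & Floors require & Passes & A feasible update is served\\\midrule
RTT & validated enclosures & $1$ plus checker; $2$ on fallback & if its certificate passes\\
One-pass corrector & nothing & $1$ & with no guarantee\\
Two rollouts & nothing & $2$ & exactly\\
RFA & nothing & $1+\bar\theta$ in expectation & within $2\omega(\eta)$, w.p.\ $1-\beta$\\\bottomrule
\end{tabular}
\end{table}

\subsection{Unconditional protection and completeness}
A \emph{run with errors} $e,e'$ starts from $X_0=H_0$ and follows
\begin{equation}
\begin{aligned}
\bar X_{\ell+1}&=b_\ell+aX_\ell+\varphi_\ell(PX_\ell+e_\ell),\\
X_{\ell+1}&=\bar X_{\ell+1}+V_\ell(Q\bar X_1+e'_1,\dots,Q\bar X_{\ell+1}+e'_{\ell+1}).
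\end{aligned}\label{eq:run}
\end{equation}
Its output is $\softmax Z(X_T+e_T)$. It is an \emph{$\eta$-run} if $e_0=0$ and
\begin{equation}
\max\{\|e_j\|,\|e'_j\|\}\le\eta\max_{\ell<j}\|X_\ell-\Hr_\ell\|\qquad(1\le j\le T).
\label{eq:eta}
\end{equation}
Errors are thus measured relative to the displacement caused so far. Let $\omega(\eta)$ be the supremum of $\dist(p,p^\pi)$ over outputs $p$ of $\eta$-runs. This modulus is a property of the call and the policy. RFA never computes or bounds it.

\begin{theorem}[Complete certified admission]\label{thm:main}
For every policy and call, Algorithm~\ref{alg:rfa} satisfies the following.

\noindent(i) For arbitrary transports and every outcome of the coins, $\ps\in\Fl$. In particular, $\ps_{ic}\ge e^{-\Hrow}\pr_{ic}$ for all $i,c$, and $d^{\rm own}\le H^+$ for all labels.

\noindent(ii) If the transports are $L$-Lipschitz, then with probability at least $1-\beta$,
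\[
\dist(\ps,p^\pi)\le\min_{p\in\Fl}\dist(p,p^\pi)+2\omega(\eta).
\]
On this event, $p^\pi\in\Fl$ implies $|J(\ps;y)-J(p^\pi;y)|\le2\omega(\eta)$ for all label vectors at once.

\noindent(iii) The call uses one incumbent pass and $\sum_{\ell,k}B_{\ell,k}\le nT$ further evaluations, with
\[
\E\sum_{\ell,k}B_{\ell,k}\le qT\sum_k\mu_k+|I|\sum_{j=0}^{T-1}\min\{1,qa^j\}.
\]
\end{theorem}

Part (i) is elementary once $\pr$ is known. The substance is that (ii) holds at the cost (iii). Individual shadow rows can be very inaccurate, but every weighted sum that a later computation reads is accurate. The shadow therefore returns the output of an $\eta$-run (Lemma~\ref{lem:backward}). No bound on growth across layers enters this argument, and a wrong value of $L$ cannot violate a floor.

For the diffusion \eqref{eq:diffusion} with $\|W\|_2\ge1$, take $L=(1-\alpha)\tau\|W\|_2$ and $g=1/(1-a)$, so that $Lg\le\|W\|_2$. Suppose $P$ averages over neighbors in a $\Delta$-regular graph and $Q\in\{0,P\}$. At all but the last $\lceil\tau^{-1}\log\Delta\rceil$ depths,
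\begin{equation}
\theta_{\ell,k}\le\frac{144\,\tau\|W\|_2^2}{\Delta\eta^2}\log\frac{4nT^2}{\beta}.
\label{eq:overhead}
\end{equation}
For any graph and any $Q$, the same bound holds at every depth with $\Delta$ replaced by one. A discretized flow with fixed $\tau T$ and $W$ thus needs the work of only $O(\eta^{-2}\log(nT/\beta))$ extra layers.

\begin{proposition}[Bounds on the modulus]\label{prop:modulus}
(i) Let $D=\max_\ell\|H_\ell-\Hr_\ell\|$. Suppose every run whose errors have norm at most $\bar e$ satisfies $\max_j\|X_j-H_j\|\le\Lambda\bar e$. If $2\eta\Lambda\le1$, then $\omega(\eta)\le2\eta(1+\Lambda)\Gamma D$.

\noindent(ii) Let the policy be open-loop and the transports $L$-Lipschitz. Put $\bar L=\max\{1,a+L\}$, $\bar r_0=0$ and $\bar r_{\ell+1}=\bar L\bar r_\ell+\|v_\ell\|$. If $2\eta LT\le1$, then $\omega(\eta)\le2\eta(1+LT)\Gamma\bar r_T$.
\end{proposition}

Part (i) uses the true displacement and the true sensitivity, neither of which has to be certifiable. Part (ii) needs no stability assumption. It says that the modulus is at most a fraction $2\eta(1+LT)$ of the row bound $\Gamma\bar r_T$ given by a tube with global factors.

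\subsection{The necessary overhead}
Fix integers $g,\Delta\ge1$ and put $M=g\Delta$. Take $a=1-1/g$ and $L=21/g$, so that $1/g$ is the step size. Let $P$ average over disjoint cliques of $\Delta$ rows, including self-loops. Use two classes, all rows as outputs with equal weights, and $H^+=\Hrow=1/2$. Let
\[
R_0=\lceil\log_2\max\{16M,1/\eta\}\rceil,\qquad T=gR+1\quad\text{for an integer }R>R_0.
\]
Units at depths $1,\dots,g(R-R_0)$ are called \emph{inner}. Their share of all units tends to one as $R$ grows.

A \emph{sound procedure} knows everything except the transports. It evaluates them adaptively at points of its choice, at most $2nT$ times. An evaluation returns the germ of the transport at the point, which includes any derivatives that exist. For all $L$-Lipschitz transports and every outcome of its coins, the procedure must output an element of $\Fl$. An incumbent is \emph{benign} if its transports are $L$-Lipschitz, $p^\pi\in\Fl$, and $\omega(\eta)\le4\eta$. An output is \emph{accurate} if $\dist(\ps,p^\pi)<1/4$.

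\begin{theorem}[Optimal cost of admission]\label{thm:lower}
Let $\eta\le1/2000$ and $\beta\le1/16$. For all parameters as above, there are a width, a head and an open-loop policy for which every sound procedure satisfies the following.

\noindent(i) If it is accurate with probability at least $1-\beta$ on every benign incumbent, then on some benign incumbent its expected number of evaluations per inner unit is at least
\[
1+c_0\min\Big\{1,\frac{\log(1/\beta)}{g\Delta\eta^2}\Big\},
\]
where $c_0>0$ is an absolute constant. For $\beta\le1/(nT)$, RFA has this accuracy and attains this cost with another absolute constant in place of $c_0$.

\noindent(ii) If it is accurate on every benign incumbent for every outcome of its coins, then on some benign incumbent it makes at least $2-105\eta$ evaluations per inner unit.
\end{theorem}

Here evaluations per inner unit means the total at inner units divided by their number. By (i), the overhead on this family can vanish exactly when $g\Delta\eta^2/\log(1/\beta)\to\infty$, for $\beta\le1/(nT)$. Part (ii) covers deterministic procedures, and also those that always serve a feasible $p^\pi$ exactly. A checker built from values, derivatives and a global Lipschitz factor therefore cannot make RTT complete for much less than a second rollout.

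\subsection{When the tube loses the gain}
Following \citet{rtt}, let $U_{\rm reach}$ be the largest gain among displacements in the candidate hull whose exact output lies in $\Fl$.

\begin{proposition}[Exponential separation]\label{prop:sep}
Use \eqref{eq:diffusion} with RTT's constants $\alpha=0.1$, $\tau=0.9$ and $\|W\|_2=1.6$. For every $T\ge2$ and every $\Delta$-regular graph, there is an instance with $U_{\rm reach}>0$ and the following properties.

\noindent(a) Every displacement that passes RTT's row predicate gains at most $4\cdot1.386^{-T}\,U_{\rm reach}$, for any valid interval factors.

\noindent(b) For $\gamma\in(0,1)$, RFA applied to the full proposal with $\eta=\gamma/(20(T+3))$ gains at least $(1-\gamma)U_{\rm reach}$ with probability at least $1-\beta$. If $\gamma$ is fixed, $\Delta\ge T^3$, and $n$ and $1/\beta$ are polynomial in $T$, its expected cost is $1+O(\log T/T)$ passes.
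\end{proposition}

The instance is simple, and a verifier tailored to its weights could handle it. Its purpose is to quantify the gap for RTT itself. The obstruction for general deterministic checkers is Theorem~\ref{thm:lower}(ii).

\subsection{Exact outputs and calibrated descent}
The shadow can also be run in the opposite direction. The output is then exact, and the floor holds with high probability.

\begin{corollary}[Randomized re-certification]\label{cor:reverse}
Suppose the adapted trajectory has been computed exactly under any policy, the transports are $L$-Lipschitz, and $2\eta LT\le1$. Put $\epsilon=2\eta(1+LT)\Gamma\bar r_T$ for the executed displacements. There is a test with the extra cost of Theorem~\ref{thm:main}(iii) at $Q=0$ such that, with probability at least $1-\beta$, it rejects $p^\pi$ if $p^\pi\notin\Fl$ and accepts $p^\pi$ if both budgets hold with slack $2\epsilon$.
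\end{corollary}

This test can be placed between RTT's checker and its fallback. It keeps the factor $1/\Delta$ even for policies that read individual rows.

The descent identity and the fixed-member coverage statement of RTT's theorem also carry over, by ordinary split conformal calibration \citep{vovk}. Let $\tilde d$ be the loss contrast of RFA's output. Fix the policy, a label-free estimate $\hat d$ and a label-free scale $\hat\sigma>0$ before calibration. Run $N$ calibration calls, exchangeable with the test call, using independent coins. Let $\kappa$ be the $\lceil(1-\delta_{\rm cov})(N+1)\rceil$-th smallest score $(\tilde d-\hat d)/\hat\sigma$, or $+\infty$ if that index exceeds $N$. Release RFA's output when $\Phi=\hat d+\kappa\hat\sigma\le0$, and otherwise serve the already computed $\pr$. On release,
\[
d^{\rm own}=-\mathcal D+\mathcal P-\mathcal S,\qquad
\mathcal D=-\Phi,\quad\mathcal P=(\tilde d-\Phi)_+,\quad\mathcal S=(\Phi-\tilde d)_+,
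\]
and all three terms are nonnegative. A regression forces the test score above $\kappa$, so $\Pr(d^{\rm own}>0)\le\delta_{\rm cov}$. One radius replaces the per-depth radii, and no curvature bound is needed. With this optional gate, Theorem~\ref{thm:main}(ii) describes the output before gating. We claim no new result about calibration or data-dependent selection.

\section{Conclusion}
Computing the incumbent exactly and sampling the update gives probability floors with no enclosure hypothesis and no fallback rollout. It also gives a guarantee that the tube lacks: feasible updates are served up to their true sensitivity to small input errors. The required overhead is set by how many units the architecture averages over, and randomization is necessary to attain it.

The scope has limits. The constant in \eqref{eq:rates} is large. For large steps and moderate degrees, as in RTT's reported checkpoint, the prescribed rates equal one and RFA becomes two rollouts. Smaller rates keep the floors but lose the proved accuracy. On a call that RTT releases, its output is exact and it may be cheaper. Theorem~\ref{thm:lower} is a worst-case statement over graphs and Lipschitz transports, and leaves room for savings from smoothness or known weights. Finally, RFA admits a given policy and does not learn one.

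\appendix
\section{Proofs}\label{app:proofs}

\subsection{The admission theorem}
\begin{lemma}[Nearest feasible prediction]\label{lem:release}
The threshold $t^\star$ exists, and $\dist(p^{t^\star},\hat p)\le\dist(p,\hat p)$ for every $p\in\Fl$.
\end{lemma}
\begin{proof}
Write a positive prediction as $p_{ic}\propto\pr_{ic}e^{u'_{ic}}$ with $\min_cu'_{ic}=0$. Then
\begin{equation}
\Dinf(\pr_i\|p_i)=\log\sum_c\pr_{ic}e^{u'_{ic}}.
\label{eq:damage}
\end{equation}
For $p^t$ we have $u'=(u-t)_+$. So each row's damage is continuous and nonincreasing in $t$, and vanishes for large $t$. Hence $t^\star$ exists. Also $u-(u-t)_+\in[0,t]$, which gives $\dist(p^t,\hat p)\le t$.

Now let $p\in\Fl$, which is positive, and put $t=\dist(p,\hat p)$. In row $i$ choose a class $c'$ with $u_{ic'}=0$. For every $c$,
\[
u'_{ic}\ge u'_{ic}-u'_{ic'}\ge u_{ic}-u_{ic'}-t=u_{ic}-t.
\]
Thus $u'\ge(u-t)_+$. By \eqref{eq:damage}, $p^t$ has no more damage than $p$ in any row. Therefore $p^t\in\Fl$ and $t^\star\le t$.
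\end{proof}

We use the Bernstein form of \citet[Theorem~3.4]{pinelis}. Let $(S_j)$ be a Hilbert-space martingale with $S_0=0$. Suppose its increments have norm at most $A$, and the conditional expectations of their squared norms sum to at most $\sigma^2$, almost surely. Then for $r>0$,
\begin{equation}
\Pr\Big(\max_j\|S_j\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2\sigma^2+2Ar/3}\Big).
\label{eq:pinelis}
\end{equation}

\begin{lemma}[Backward error]\label{lem:backward}
If the transports are $L$-Lipschitz, then with probability at least $1-\beta$ the prediction $\hat p$ is the output of an $\eta$-run.
\end{lemma}
\begin{proof}
\emph{Separating the noise.} Put $\xi_{\ell,k}=(B_{\ell,k}/\theta_{\ell,k}-1)\psi_{\ell,k}$, so that $\tilde H_{\ell+1}=F_\ell(\hat H_\ell)+\xi_\ell$. Define $N_0=0$ and $N_{\ell+1}=aN_\ell+\xi_\ell$, and set $X_\ell=\hat H_\ell-N_\ell$ and $\bar X_\ell=\tilde H_\ell-N_\ell$. Substitution gives \eqref{eq:run} with $e_\ell=PN_\ell$ for $\ell<T$ and $e'_\ell=QN_\ell$. Let $e_T$ equal $N_T$ on $I$ and zero elsewhere. The output of this run is $\hat p$, so it remains to prove \eqref{eq:eta}.

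Each row of $e_j$ or $e'_j$, for $1\le j\le T$, has the form
\begin{equation}
\mathcal E=\sum_{\ell<j}\sum_k\lambda_{\ell,k}\,\xi_{\ell,k},
\label{eq:reader}
\end{equation}
with deterministic weights. These are $a^{j-1-\ell}P_{ik}$, $a^{j-1-\ell}Q_{ik}$ or $a^{T-1-\ell}\mathbf 1_{k=i\in I}$. There are at most $2nT$ such sums. In each of them $\sum\lambda_{\ell,k}\le g$. By \eqref{eq:rates}, either $\theta_{\ell,k}=1$ and so $\xi_{\ell,k}=0$, or $\lambda_{\ell,k}\le\theta_{\ell,k}/q$.

\emph{Concentration at one scale.} Let $Y_\ell=\|P(\hat H_\ell-\Hr_\ell)\|$, so that $\|\psi_{\ell,k}\|_2\le LY_\ell$. Both $Y_\ell$ and $\psi_\ell$ are determined by the coins at depths below $\ell$. Fix a sum \eqref{eq:reader} and a starting depth $s<j$. Consider, in lexicographic order, the terms
\[
\lambda_{\ell,k}\,\xi_{\ell,k}\,\mathbf 1\{Y_\ell\le2Y_s\}/Y_s,\qquad s\le\ell<j,\quad1\le k\le n,
\]
taken as zero when $Y_s=0$. They are martingale differences. For a coin of rate $\theta>0$ we have $|B/\theta-1|\le1/\theta$ and $\E(B/\theta-1)^2\le1/\theta$. Thus \eqref{eq:pinelis} applies with $A=2L/q$ and $\sigma^2=4L^2g/q$. For $r=\eta/4$,
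\[
2\sigma^2+2Ar/3=(8L^2g+L\eta/3)/q\le9L\max\{1,Lg\}/q .
\]
By the choice of $q$, some partial sum has norm at least $\eta/4$ with probability at most $\beta/(2nT^2)$. Take a union bound over the $2nT$ sums and the $T$ starting depths. With probability at least $1-\beta$, all these partial sums have norm below $\eta/4$. We work on this event.

\emph{Combining the scales.} Let $s_1$ be the first depth with $Y_{s_1}>0$. Let $s_{m+1}$ be the first depth after $s_m$ with $Y_{s_{m+1}}>2Y_{s_m}$. Either is infinite if no such depth exists. Terms before $s_1$ vanish. The part of \eqref{eq:reader} with $s_m\le\ell<\min\{s_{m+1},j\}$ is $Y_{s_m}$ times one of the controlled partial sums. Since the levels $Y_{s_m}$ at least double,
\[
\|\mathcal E\|_2\le\frac\eta4\sum_{m:\,s_m<j}Y_{s_m}\le\frac\eta2\max_{\ell<j}Y_\ell .
\]
Put $D_j=\max_{\ell<j}\|X_\ell-\Hr_\ell\|$, and assume \eqref{eq:eta} at indices below $j$. For $\ell<j$ we then have $Y_\ell\le\|X_\ell-\Hr_\ell\|+\|e_\ell\|\le(1+\eta)D_j\le2D_j$. Hence $\|e_j\|$ and $\|e'_j\|$ are at most $\eta D_j$. Induction from $e_0=0$ proves \eqref{eq:eta}.
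\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
(i) The threshold exists by Lemma~\ref{lem:release}, so $\ps\in\Fl$. For all labels, $d^{\rm own}\le\sum_iw_i\Dinf(\pr_i\|\ps_i)\le H^+$.

(ii) On the event of Lemma~\ref{lem:backward}, $\dist(\hat p,p^\pi)\le\omega(\eta)$. For any $p\in\Fl$, Lemma~\ref{lem:release} and the triangle inequality give
\[
\dist(\ps,p^\pi)\le\dist(p,\hat p)+\dist(\hat p,p^\pi)\le\dist(p,p^\pi)+2\omega(\eta).
\]
The loss bound follows from \eqref{eq:metric}.

(iii) Sum the inequality $\theta_{\ell,k}\le q\mu_k+\mathbf 1_{k\in I}\min\{1,qa^{T-1-\ell}\}$ over all units. \qed

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:modulus}.}
(i) The largest error norm $\bar e$ of an $\eta$-run satisfies $\bar e\le\eta(D+\Lambda\bar e)$, so $\bar e\le2\eta D$. Hence $\|X_T+e_T-H_T\|\le2\eta(1+\Lambda)D$.

(ii) Each $F_\ell$ is $\bar L$-Lipschitz, so $\|H_\ell-\Hr_\ell\|\le\bar r_\ell$. Also $\bar r_\ell\le\bar L^{j-\ell}\bar r_\ell\le\bar r_j$ for $\ell\le j$. Suppose $\|X_\ell-\Hr_\ell\|\le2\bar r_\ell$ for all $\ell<j$. Then $\|e_\ell\|\le2\eta\bar r_\ell$ for $\ell\le j$, and
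\[
\|X_j-H_j\|\le\sum_{\ell<j}\bar L^{j-1-\ell}L\|e_\ell\|\le2\eta LT\bar r_j\le\bar r_j .
\]
This closes the induction. At $j=T$, add $\|e_T\|\le2\eta\bar r_T$. \qed

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:reverse}.}
Freeze the executed displacements. The maps $F_\ell+v_\ell$ have the form \eqref{eq:net}, and their trajectory and transport values are known. Treat them as the incumbent, with open-loop policy $-v_\ell$. The exact output of this policy is $\pr$. By Lemma~\ref{lem:backward} and Proposition~\ref{prop:modulus}(ii), its shadow output satisfies $\dist(\hat p,\pr)\le\epsilon$ with probability at least $1-\beta$. On that event, \eqref{eq:metric} shows that $\hat h_i=\Dinf(\hat p_i\|p^\pi_i)$ is within $\epsilon$ of $\Dinf(\pr_i\|p^\pi_i)$. Accept when $\max_i\hat h_i+\epsilon\le\Hrow$ and $\sum_iw_i\hat h_i+\epsilon\le H^+$. \qed

\subsection{The lower bound}
\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}
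We build incumbents on which soundness and accuracy require evaluations in disjoint regions, and count the two kinds separately.

\emph{Step 1: construction.} Let $\R^d=E_0\oplus\dots\oplus E_R$ be an orthogonal sum with projections $\Pi_s$. Each $E_s$ has coordinates $(t,y,z)\in\R\times\R\times\R^{2nT+1}$. Take $H_0=0$, $b_\ell=0$ and $\varphi_0=0$. For $0\le s<R$, the displacement $v_{sg}$ adds one to the $t$-coordinate of $E_s$ in every row. All other displacements vanish. The logits are $(0,y/2)$, with $y$ read from $E_R$.

For $1\le s\le R$, \emph{stage} $s$ consists of the depths $(s-1)g+1+j$ with $0\le j<g$. A \emph{cell} is the set of $M$ units in one stage and one clique. Give a unit $u$ at offset $j$ of stage $s$ the transport
\begin{equation}
\varphi_u(x)=g^{-1}a^{j+1-g}f_u(a^{-j}\Pi_{s-1}x),\qquad f_u:E_{s-1}\to E_s .
\label{eq:embed}
\end{equation}
When $g=1$ both exponents are zero. Since $a^{1-g}<3$, the transport is $L$-Lipschitz whenever $f_u$ is $7$-Lipschitz.

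During stage $s$ the $E_{s-1}$-component only decays by the factor $a$, and the powers in \eqref{eq:embed} cancel all decay. Fix a clique, and let $x_s$ be its mean $E_s$-component just after depth $sg$, including the displacement. In a run with errors,
\begin{equation}
x_s=\frac1M\sum_{u\in\text{cell}}f_u(x_{s-1}+\tilde e_u)+\mathbf 1_{s<R}\,(1,0,0),
\qquad\|\tilde e_u\|_2\le3\max_\ell\|e_\ell\|,
\label{eq:chain}
\end{equation}
with $x_0=(1,0,0)$. The terminal $E_R$-component of a single row is the mean of that row's $g$ values $f_u$ in stage $R$.

Put $\epsilon=21\eta$ and $\rho=5\epsilon=105\eta\le1/16$. Define
\begin{gather*}
f_u(t,y,z)=\big(0,\ \sigma(y)+\chi(t)\,\xi_u,\ 0\big),\\
\sigma(y)=\min\{1,2(y-\epsilon)_+\},\qquad\chi(t)=\min\{1,(4t-2)_+\}.
\end{gather*}
The numbers $\xi_u\in[-1,1]$ are hidden parameters, equal to zero at units that are not inner. Each $f_u$ is $5$-Lipschitz, has norm at most $2$, and vanishes at the origin. So $\Hr_\ell=0$ and $\pr$ is uniform. Call the incumbent \emph{quiet} if $\xi$ has mean zero in every cell. Call it \emph{loud} if one cell has mean at least $\rho$ and all others have mean zero.

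\emph{Step 2: quiet and loud incumbents are benign.} In any run, the component of a row currently being written has norm at most $6$. A completed component has norm at most $3$ and shrinks by $a^g\le1/2$ per stage. Hence $\|X_\ell\|^2\le36+9\cdot\frac43<49$. In an $\eta$-run it follows that $\|e_\ell\|\le7\eta$ and $\|\tilde e_u\|_2\le\epsilon\le1/4$. In particular $\chi=1$ at every unit.

Let $y_s$ be the $y$-coordinate of $x_s$. In a clique whose cells all have mean zero, \eqref{eq:chain} gives $y_s=0$ by induction, because $\sigma$ vanishes on $[-\epsilon,\epsilon]$. Every unit of its last stage then outputs zero.

Now let the clique's cell at stage $s$ have mean at least $\rho$. Then $y_s\ge5\epsilon$, and $y_{r+1}\ge\min\{1,2(y_r-2\epsilon)\}$ for $r\ge s$. By induction,
\[
y_{s+j}\ge\min\{1,\ 4\epsilon+2^j\epsilon\}.
\]
Since $R-s\ge R_0$, we get $y_R\ge1$. Each unit of the last stage outputs at most one, so each outputs exactly one.

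Before the terminal error, every $\eta$-run therefore has logit margin $1/2$ in the loud clique and $0$ elsewhere. This gives $\omega(\eta)\le7\eta/2$, and $p^\pi\in\Fl$ by \eqref{eq:metric}. The adapted predictions of a quiet and a loud incumbent are at distance $1/2$, so no output is accurate for both.

\emph{Step 3: soundness.} Call an evaluation \emph{low} if the argument of $f_u$ has $t<1/2$, and \emph{high} otherwise. The answer to a low evaluation does not depend on $\xi$. We claim that every execution on a quiet incumbent makes a low evaluation at every inner unit.

Suppose an inner unit $u$ of stage $s$ receives none. For $s\le r<R$, choose a unit vector $\zeta_r$ in the $z$-part of $E_r$ that is orthogonal to all evaluated points. This is possible because there are at most $2nT$ of them. Put $\nu=1/(8M)$, fix a sign, and make three changes:
\begin{itemize}
\item add $2(1/4-t)_+\,\zeta_s$ to $f_u$;
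\item for $s<r<R$, add $2(\langle x,\zeta_{r-1}\rangle-\nu)_+\,\zeta_r$ to every map $f(x)$ of stage $r$;
\item add $\pm2(\langle x,\zeta_{R-1}\rangle-\nu)_+$ to the $y$-output of every map of stage $R$.
\end{itemize}
The new maps are $7$-Lipschitz. Each addition vanishes near every point at which its map was evaluated. With the same coins, the procedure therefore returns the same $\ps$ for both signs.

Follow the new reference trajectory in the clique of $u$. Its $t$- and $y$-coordinates are zero before stage $R$. The mean coefficient $z_r$ of $\zeta_r$ satisfies $z_s=1/(2M)$ and $z_r-2\nu=2(z_{r-1}-2\nu)$. The same recursion gives the terminal $|y|$ of each row, so $|y|\ge2^{R-s}/(4M)\ge4$. The two signs thus give reference margins at least $2$ and at most $-2$. The floors force both entries of $\ps_i$ to be at least $e^{-1/2}/(1+e^{-2})>1/2$. This contradiction proves the claim.

\emph{Step 4: part (ii).} Run the procedure on the quiet incumbent $\xi\equiv0$. Suppose at least $\rho M$ units of an inner cell receive no high evaluation. Setting $\xi_u=1$ on these units gives a loud incumbent with the same answers, which contradicts Step~2. Each inner cell therefore receives at least $(1-\rho)M$ high evaluations, in addition to its $M$ low ones.

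\emph{Step 5: part (i).} Put $A=\lfloor M/2\rfloor$ and $K=\lceil\rho M\rceil\le M-A$. Under the law $\Pr_0$, each inner cell independently receives a uniformly random subset $U$ of size $A$, and $\xi_u=\mathbf 1_{u\in U}-A/M$. The incumbent is then quiet. Fix one inner cell, and let $\Pr_1$ use size $A+K$ there, which makes the incumbent loud. Set
\[
m=\Big\lfloor\min\Big\{\frac M{16},\ \frac{\log(1/\beta)}{60\rho^2}\Big\}\Big\rfloor .
\]
Let $\mathcal A$ be the event that at most $m$ units of this cell receive high evaluations and that $\ps$ is at distance less than $1/4$ from the uniform prediction. Accuracy on loud incumbents gives $\Pr_1(\mathcal A)\le\beta$.

Unexamined units are exchangeable given the past. So the membership bits of newly examined units can be generated as successive draws without replacement from an urn. The event $\mathcal A$ is determined by the first $m$ draws, the other cells and the procedure's coins. Let $\mathsf K$ be the Kullback--Leibler divergence of the law of these $m$ draws under $\Pr_0$ from their law under $\Pr_1$.

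If $m=0$, then $\mathsf K=0$. Otherwise $M\ge16$ and $K\le M/8$. After $j<m$ draws containing $i$ ones, the next success probabilities are
\[
p_0=\frac{A-i}{M-j},\qquad p_1=\frac{A+K-i}{M-j}\in\Big[\frac13,\frac23\Big].
\]
Their binary divergence is at most $(p_0-p_1)^2/(p_1(1-p_1))\le6(K/M)^2$. The chain rule and $K/M\le\rho+1/M$ give
\[
\mathsf K\le12m\rho^2+\frac{12m}{M^2}\le\frac15\log\frac1\beta+\frac1{20}<\frac14\log\frac1\beta .
\]
If $\Pr_0(\mathcal A)\ge1/2$, data processing would give $\mathsf K\ge\frac12\log\frac1{4\beta}\ge\frac14\log\frac1\beta$, since $\beta\le1/16$. Hence $\Pr_0(\mathcal A)<1/2$.

By accuracy on quiet incumbents, the cell receives at least $m+1$ high evaluations with $\Pr_0$-probability at least $1/2-\beta\ge1/4$. Sum over the inner cells and add the low evaluations of Step~3. Under $\Pr_0$, the expected number of evaluations per inner unit is at least
\[
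1+\frac14\min\Big\{\frac1{16},\ \frac{\log(1/\beta)}{60\rho^2M}\Big\}.
\]
Some quiet incumbent attains at least this average, which proves the lower bound.

For the upper bound, RFA is sound by Theorem~\ref{thm:main}(i) and (iii). On a benign incumbent its error is at most $8\eta<1/4$ with probability at least $1-\beta$. At inner depths $a^{T-1-\ell}\le2^{-R_0}\le1/\Delta$, so $\theta_{\ell,k}=\min\{1,q/\Delta\}$. Here $q=144\cdot21^2g^{-1}\eta^{-2}\log(4nT^2/\beta)$. Finally, $\log(4nT^2/\beta)\le4\log(1/\beta)$ when $\beta\le\min\{1/16,1/(nT)\}$. \qed

\subsection{The separation}
\noindent\textbf{Proof of Proposition~\ref{prop:sep}.}
Take $d=3$, $H_0=\mathrm{Enc}(X)=0$, and
\[
(x_1,x_2,x_3)W=\big(\tfrac{91}{81}x_1,\ 0,\ 1.6\,x_2\big).
\]
Then $\|W\|_2=1.6$, $a=0.09$, $L=1.296$ and $\Hr_\ell=0$. The logits are $(0,x_1)$, so $\Gamma=1$, and every label is the second class. Put $h=T^{-1/2}$ and $H^+=\Hrow=h$. Only depth $0$ is open. Its candidate hull consists of the displacements equal to $(x,0,0)$ in every row, with $0\le x\le h$.

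All rows follow the scalar recursion $x\mapsto0.09x+0.81\tanh(91x/81)$. This map is increasing. For $x\ge0$ it lies between $x-0.4x^3$ and $x$, because $s-s^3/3\le\tanh s\le s$ for $s\ge0$. The full proposal $x=h$ therefore ends with a margin in $[0.6h,h]$. It is feasible and attains $U_{\rm reach}$. A margin $s\in[0,1]$ gains $\log(2/(1+e^{-s}))\in[3s/8,s/2]$, so $U_{\rm reach}\ge h/5$.

(a) For this incumbent, the tube of \citet[Section~2.3]{rtt} obeys
\[
r_{j+1,i}=0.09\,r_{j,i}+0.81\,L_{j,i}(Pr_j)_i+\|v_{j,i}\|_2,\qquad r_0=0,
\]
where $L_{j,i}$ bounds the derivative of $x\mapsto\tanh(xW)$ on the tube. Their row predicate is $\Gamma r_{T,i}\le\Hrow$. Every executed state has second coordinate zero, so $L_{j,i}\ge1.6$. Thus $r_{T,i}\ge1.386^{T-1}x$, and release requires $x\le1.386^{1-T}h$. The gain is then at most $x/2\le4\cdot1.386^{-T}U_{\rm reach}$.

(b) Consider a run with errors of norm at most $\bar e$. The first-coordinate update is nonexpansive in the maximum norm, and each error adds at most $0.91\bar e$ to the deviation. The second coordinate stays zero. The third is at most $1.296\bar e/0.91<2\bar e$ in absolute value. So Proposition~\ref{prop:modulus}(i) applies with $\Lambda=T+2$ and $D=h$, and
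\[
2\omega(\eta)\le4\eta(T+3)h=\gamma h/5\le\gamma U_{\rm reach}.
\]
Theorem~\ref{thm:main}(ii) gives the stated gain. Under the growth conditions, $q=O(T^2\log T)$. By Theorem~\ref{thm:main}(iii), the expected extra fraction of a pass is at most
\[
\frac q\Delta+\frac1T\sum_{j\ge0}\min\{1,\,q\cdot0.09^j\}=O\Big(\frac{\log T}{T}\Big).\tag*{\qedsymbol}
\]
\end{document}
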